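# Convergence of Recursive Stochastic Algorithms with Unbounded Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ljung's separation theorem derives the convergence of a recursive algorithm from three conditions. The noise averages out when the estimate is held fixed, the estimates return infinitely often to a compact set, and this set is attracted by a stable point of an ordinary differential equation (ODE). In addition, the running averages of the Lipschitz constants of the corrections must converge.

Here the recurrence and stability conditions are kept, while the Lipschitz constants may have unbounded averages. On each unit of ODE time, two nonincreasing sequences $a$ and $\ell$ bound the sizes and the Lipschitz constants of the noise sums at a fixed estimate. Convergence is proved if $a(1)+\sum_k a(k)\ell(k)$ tends to zero. The criterion is exact for bounds of this form: with $\ell$ normalized to be at most one, its failure always admits a counterexample that obeys the bounds.

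For polynomial gains and noise with all moments, the criterion gives a sharp condition on growth exponents. It is applied to the Kiefer-Wolfowitz procedure with measurement errors that depend smoothly on the state and may have long memory.

## TABLE OF CONTENTS.

1. Algorithms
2. Classification of Convergence Criteria
3. A Separation Theorem
4. The Noise Condition
5. Summary and Discussion
6. References

Appendices A, B and C

## 1. ALGORITHMS.

A recursive algorithm evaluates its noise at a moving estimate. It is much easier to study the noise at a fixed, or *frozen*, estimate. The subject of this paper is how much must be known about the frozen noise in order to infer convergence.

This chapter presents the algorithm and two examples. Chapter 2 reviews earlier criteria. The separation theorem and its converse are stated in Chapter 3, and Chapter 4 derives the new noise condition from moment bounds. Chapter 5 contains an application and a discussion. The longer proofs are in the appendices.

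### 1.1. A General Recursive Algorithm.

Let $Q_n:R^m\to R^m$ be random maps, and let

$$x_n=x_{n-1}+\gamma_nQ_n(x_{n-1}).\tag{1.1}$$

The gains may be random. Throughout the paper they satisfy

$$0<\gamma_n\le1,\qquad\gamma_n\to0,\qquad\sum\gamma_n=\infty.\tag{1.2}$$

Ljung (1974, Theorem 3.1) tests the noise by the recursions

$$z_n(x)=z_{n-1}(x)+\gamma_n[Q_n(x)-z_{n-1}(x)],\qquad z_0=0,\tag{1.3}$$

$$r_n=r_{n-1}+\gamma_n[K_n-r_{n-1}],\qquad r_0=0,\tag{1.4}$$

where $K_n$ is a Lipschitz constant of $Q_n$. His noise condition is that $z_n(x)\to f(x)$ for each $x$ and that $r_n$ converges. Together with a boundedness condition and stability of $\dot x=f(x)$, it gives convergence of (1.1).

### 1.2. Algorithms with Growing Lipschitz Constants.

**Example 1.1 - The Kiefer-Wolfowitz (KW) procedure.**

A function $P$ is to be minimized. Measurement number $i$ at step $n$, made at the point $y$, returns $P(y)+Y_n^i(y)$. With unit vectors $u_i$ and increments $c_n\to0$, the components of the correction are

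$$Q_n^{(i)}(x)=-\frac{P(x+c_nu_i)-P(x)+Y_n^i(x+c_nu_i)-Y_n^0(x)}{c_n}.\tag{1.5}$$

If the errors depend on the point of measurement, $K_n$ is in general of order $1/c_n$, and $r_n\to\infty$. □

**Example 1.2 - Convergence to a wrong point.**

Let $m=1$, $0<\beta<\alpha\le1$, and

$$\gamma_n=n^{-\alpha},\qquad Q_n(x)=-x+(-1)^nn^\beta(1+x).$$

The alternating term averages out in (1.3), so $z_n(x)\to-x$ uniformly on bounded sets. Put $y_n=1+x_n$ and $b_n=n^{\beta-\alpha}$. Two consecutive steps give

$$y_{n+1}=\big[1-(2\gamma_n+b_n^2)(1+o(1))\big]y_{n-1}+2\gamma_n(1+o(1)).$$

Thus $y_n$ has the same limit as $2\gamma_n/(2\gamma_n+b_n^2)$. The limit of $x_n$ is $0$ if $\beta<\alpha/2$, it is $-1/3$ if $\beta=\alpha/2$, and it is $-1$ if $\beta>\alpha/2$.

In all three cases $r_n\to\infty$. The condition on $r_n$ is therefore stronger than necessary, but it cannot simply be deleted. □

## 2. CLASSIFICATION OF CONVERGENCE CRITERIA.

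Earlier noise conditions can be sorted by the information that they use. This chapter is background, and the proofs do not depend on it.

### 2.1. Conditions along the Trajectory.

Kushner and Clark (1978) require the sums of $\gamma_i[Q_i(x_{i-1})-f(x_{i-1})]$ over bounded stretches of ODE time to vanish asymptotically. Wang, Chong and Kulkarni (1996) study equivalent forms of this condition and its necessity. Benaïm (1996) describes the resulting limit sets. When the noise depends on the state, the condition involves the unknown estimates, and the problem is to verify it.

### 2.2. Conditions at a Frozen Estimate.

The theorems of Ljung (1974, 1977) belong to this class. Kushner and Yin (2003, Section 6.1) allow a general modulus of continuity, multiplied by a random factor with bounded averages. Liu, Chen and Zhang (2025) also prove boundedness of the estimates, and assume that the Lipschitz constant has a finite mean and obeys a law of large numbers. These results all retain an analogue of the bound on $r_n$. Laruelle and Pagès (2012) use instead a Lyapunov inequality that must hold for each value of the noise.

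### 2.3. Conditions on Conditional Expectations.

Martingale methods need no regularity of the noise in $x$. Recent results are due to Karandikar and Vidyasagar (2023), for growing variances, and to Nguyen et al. (2026), for general moments.

Finite difference procedures with dependent, state dependent noise are treated under mixing assumptions by Gerencsér (1999) and by Rásonyi and Tikosi (2021). The latter allow discontinuous measurements, with $\gamma_n$ of order $1/n$ and $c_n$ of order $n^{-\beta}$, $\beta<1/3$. Chandak et al. (2026) obtain error bounds for additive noise with long memory.

### 2.4. Related Results from Integration Theory.

The passage from a frozen to a moving argument is a problem about Stieltjes sums. Young (1936) estimated such sums by $p$-variations. Kurzweil (1957) treated nonlinear equations by means of two moduli, one for the size and one for the spatial increments of the integrated field. That fast oscillations can create a spurious drift is also classical in this theory. Later developments include Lyons (1994), Davie (2008), and Catellier and Gubinelli (2016).

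The quantities used below are moduli of variation in the sense of Chanturia (1974). The closest predecessor of Lemma A.1 is the bilinear estimate of Łochowski (2014), which uses truncated variations and repeated summation by parts. The choice of scales in that lemma resembles the doubling sequences of Oskolkov (1977). Absorbing the remainder on short pieces, as in the proof of Theorem 3.2, is a standard device for Young equations.

What is added here is a nonlinear estimate in terms of the single sum $\sum a(k)\ell(k)$, and the proof that this sum is the exact quantity for the separation problem.

## 3. A SEPARATION THEOREM.

Section 3.1 motivates the new noise condition. Section 3.2 states the theorem, Section 3.3 its converse, and Section 3.4 two convenient special cases. Every statement in this chapter concerns one realization. If its assumptions hold with probability one (w.p.1), so does its conclusion.

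### 3.1. A Heuristic Interpretation.

Suppose that the noise adds a vector field of size $a$ and Lipschitz constant $\ell\le1$, and then subtracts the same field. A frozen estimate sees no net effect. A moving estimate is displaced by $a$ between the two steps, so the cancellation can fail by $a\ell$.

The noise may contain many such oscillations of different sizes. The worst case should occur when the largest displacements meet the steepest fields. This suggests the sum $\sum a(k)\ell(k)$, with both sequences in decreasing order.

### 3.2. Separation.

An *interval* is a set of indices $I=(s,t]=\{s+1,\dots,t\}$, with $|I|=t-s\ge1$. Put $\tau_n=\gamma_1+\dots+\gamma_n$. Let $n_0=0$, and let $n_{j+1}$ be the least $n$ with $\tau_n\ge\tau_{n_j}+1$. The interval $W_j=(n_j,n_{j+1}]$ is the $j$th *window*, and $N_j=|W_j|$. The gains in a window have a sum between 1 and 2.

For a map $g$ on a set $B$, let $\|g\|_B=\sup_B|g|$, and let $[g]_B\le\infty$ be its least Lipschitz constant.

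**Definition.** Let maps $G_i:B\to R^m$ be given for $i$ in an interval $W$ with $N$ elements, and put $G_I=\sum_{i\in I}G_i$. Let $a(1)\ge\dots\ge a(N)\ge0$ and $\ell(1)\ge\dots\ge\ell(N)\ge0$. The maps *obey the bounds* $(a,\ell)$ on $B$ if, for all $k$ and all disjoint intervals $I_1,\dots,I_k\subset W$,

$$\sum_{r=1}^k\|G_{I_r}\|_B\le\sum_{r=1}^ka(r),\qquad\sum_{r=1}^k\min\{1,[G_{I_r}]_B\}\le\sum_{r=1}^k\ell(r).\tag{3.1}$$

The right hand sides are denoted by $A(k)$ and $L(k)$, and

$$\langle a,\ell\rangle=\sum_{k=1}^Na(k)\ell(k).$$

The norms in (3.1) are taken after summation over $I_r$. Cancellation in time therefore helps in both bounds.

**Theorem 3.1.** Consider (1.1) with gains satisfying (1.2). Let $D^0\subset R^m$ be open and $D\subset D^0$ compact. Let $f:D^0\to R^m$ be continuous and such that $\dot x=f(x)$ has unique solutions. Assume the following.

a) Each point of $D^0$ is the centre of a closed ball $B\subset D^0$ on which $Q_n=f+\xi_n+\zeta_n$, where

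$$\sum_{n\in W_j}\gamma_n\|\zeta_n\|_B\to0,\tag{3.2}$$

and where, for all large $j$, the maps $\gamma_n\xi_n$, $n\in W_j$, obey bounds $(a_j,\ell_j)$ on $B$ with

$$a_j(1)+\langle a_j,\ell_j\rangle\to0.\tag{3.3}$$

b) The estimates visit $D$ infinitely often.

c) The point $x^*\in D^0$ is an asymptotically stable equilibrium of $\dot x=f(x)$, and every solution that starts in $D$ stays in $D^0$ and tends to $x^*$.

Then $x_n\to x^*$. Moreover, a) and c) alone give an index $n^*$ with the following property: if $s\ge n^*$, the recursion started at time $s$ from any point of $D$ converges to $x^*$. □

The theorem rests on an inequality whose constants depend neither on the dimension nor on the number of steps.

**Theorem 3.2.** Let $G_1,\dots,G_N$ obey the bounds $(a,\ell)$ on a set $B$. Suppose that

$$x_i=x_{i-1}+G_i(x_{i-1})+d_i,\qquad i=1,\dots,N,$$

where $x_0,\dots,x_{N-1}\in B$ and $\sum|d_i|\le\Gamma$. Then

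$$\Big|\sum_{i=1}^NG_i(x_{i-1})\Big|\le a(1)+192\langle a,\ell\rangle+28\sqrt{\Gamma\langle a,\ell\rangle}.\tag{3.4}$$

□

Both theorems are proved in Appendix A.

### 3.3. A Converse.

Replacing $L(k)$ by the concave sequence $\min\{L(k),k\}$ does not change the meaning of (3.1). There is thus no loss in assuming $\ell(1)\le1$.

**Theorem 3.3.** Let the gains and $f$ be as in Theorem 3.1, and let $D$ be a closed ball of positive radius about $x^*$ for which c) holds. Let bounds $(a_j,\ell_j)$ with $\ell_j(1)\le1$ be prescribed for the windows, and suppose that (3.3) fails.

Then there are Lipschitz maps $\xi_n$ such that the maps $\gamma_n\xi_n$ obey these bounds on all of $R^m$, while the algorithm with $Q_n=f+\xi_n$ on $D^0$ and $x_0=x^*$ satisfies b) and does not converge to $x^*$. □

Appendix B contains the construction.

Consequently, for every such ODE and gain sequence, (3.3) is necessary and sufficient for convergence of all algorithms that obey the prescribed bounds and satisfy b).

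### 3.4. Examples of Application of the Theorem.

The term $\zeta_n$ permits the noise to be smoothed before (3.1) is checked. Let $\Pi_hg$ agree with $g$ on the lattice $hZ^m$ and be multilinear on each lattice cube. Let $B'$ be the ball concentric with $B$ with half its radius. For small $h$, all cubes that meet $B'$ lie in $B$, and

$$\begin{aligned}\|\Pi_hg\|_{B'}&\le\max|g(p)|,\\ [\Pi_hg]_{B'}&\le\sqrt m\,h^{-1}\max|g(p)-g(p')|,\\ \|g-\Pi_hg\|_{B'}&\le\sup\{|g(x)-g(y)|:x,y\in B,\ |x-y|\le h\sqrt m\}.\end{aligned}\tag{3.5}$$

Here $p,p'$ run over neighbouring lattice points in $B$. These bounds hold because the values of $\Pi_hg$ are convex combinations of vertex values, and its partial derivatives are convex combinations of difference quotients along edges.

**Corollary 1.** Suppose that each point of $D^0$ is the centre of a closed ball $B\subset D^0$ for which there are positive numbers $\varepsilon_j\to0$ with

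$$\max_{n_j\le n\le n_{j+1}}\|z_n-f\|_B\le\varepsilon_j,\qquad\sum_{n\in W_j}\gamma_n\omega_n(\varepsilon_j)\to0,\tag{3.6}$$

where $\omega_n(\delta)=\sup\{|Q_n(x)-Q_n(y)|:x,y\in B,\ |x-y|\le\delta\}$. Then a) holds.

*Proof.* By (1.3),

$$\gamma_n(Q_n-f)=(z_n-f)-(z_{n-1}-f)+\gamma_n(z_{n-1}-f).$$

The sum of the left side over any interval in $W_j$ therefore has norm at most $4\varepsilon_j$.

For $n\in W_j$ take $h=\varepsilon_j/\sqrt m$, $\xi_n=\Pi_h(Q_n-f)$ and $\zeta_n=Q_n-f-\xi_n$. With $\omega_f$ the modulus of continuity of $f$ on $B$, put

$$\Omega_j=\sum_{n\in W_j}\gamma_n[\omega_n(\varepsilon_j)+\omega_f(\varepsilon_j)].$$

Then $\Omega_j\to0$. By (3.5), the sum (3.2) on $B'$ is at most $\Omega_j$, and one may take $a_j(k)=4\varepsilon_j$ for all $k$, $\ell_j(1)=m\Omega_j/\varepsilon_j$, and $\ell_j(k)=0$ for $k>1$. Hence $\langle a_j,\ell_j\rangle=4m\Omega_j\to0$. □

Let $\bar r_j=\max\{r_n:n_j\le n\le n_{j+1}\}$. Summing (1.4) gives $\sum_{W_j}\gamma_nK_n\le3\bar r_j$. For Lipschitz corrections the second part of (3.6) thus follows from

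$$\varepsilon_j\bar r_j\to0.\tag{3.7}$$

So $r_n$ may tend to infinity, provided that the uniform averaging error decreases faster.

**Remark.** Ljung's theorem is contained in Corollary 1, its noise condition being read on an open set that contains the trajectories from $D$. Indeed, $[z_n]_B\le r_n$. If $r_n$ is bounded, convergence of $z_n$ on a dense set is therefore uniform on $B$, the limit is Lipschitz, and (3.7) holds. The same equicontinuity argument gives (3.6) when $\omega_n(\delta)\le K_n\omega(\delta)$ for a fixed modulus $\omega$ and $r_n$ is bounded.

The next corollary also uses cancellation in the Lipschitz bound. For $0\le H<1$ define

$$\theta=1\quad\text{if }H\le\tfrac12,\qquad\theta=\frac{1-H}{H}\quad\text{if }H>\tfrac12.\tag{3.8}$$

**Corollary 2.** Put $S_I=\sum_{i\in I}\gamma_i\xi_i$. Suppose that $\|S_I\|_B\le\sigma_j|I|^H$ and $[S_I]_B\le\lambda_j|I|^H$ for all intervals $I\subset W_j$. Then the bounds in a) can be chosen so that

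$$a_j(1)+\langle a_j,\ell_j\rangle\le\sigma_jN_j^H+\sigma_j\lambda_j^\theta N_j(1+\log N_j).$$

*Proof.* Drop the index $j$. If $\psi$ is concave and nondecreasing, then $k$ disjoint intervals satisfy

$$\sum_{r\le k}\psi(|I_r|)\le k\psi(N/k)\le\sum_{r\le k}\psi(N/r).$$

One may thus take $a(k)=\sigma(N/k)^H$ and $\ell(k)=\min\{1,\lambda(N/k)^H\}$. Since $\min\{1,t\}\le t^\theta$ and $H(1+\theta)\le1$, it follows that $a(k)\ell(k)\le\sigma\lambda^\theta N/k$. Now sum over $k$. □

**Example 3.1 - Example 1.2 continued.**

The alternating sums in $W_j$ are bounded by $b_{n_j}$. One may take $a_j(k)=Cb_{n_j}$ and $\ell_j(k)=b_{n_j}$ for all $k$. As $N_j$ is of order $n_j^\alpha$, the sum $\langle a_j,\ell_j\rangle$ is of order $n_j^{2\beta-\alpha}$. Condition (3.3) gives precisely the range $\beta<\alpha/2$ in which the limit is correct. □

## 4. THE NOISE CONDITION.

Condition a) involves suprema over $x$. This chapter derives it from moments of the frozen sums at one and at two points. No filtration or mixing property is used. Write $\|X\|_q=(E|X|^q)^{1/q}$.

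### 4.1. Convergence With Probability One.

**Theorem 4.1.** Let $f$ and the gains be nonrandom, with $cn^{-\alpha}\le\gamma_n\le Cn^{-\alpha}$, $c>0$ and $0<\alpha\le1$. Let $\mu,\nu\ge0$ and $0\le H<1$.

Suppose that each point of $D^0$ is the centre of a closed ball $B\subset D^0$ on which $Q_n=f+\xi_n+\zeta_n$, where $\xi_n$ is continuous and (3.2) holds w.p.1. Suppose also that for every $q<\infty$, all $j\ge1$, all intervals $I\subset W_j$ and all $x,y\in B$,

$$\|S_I(x)\|_q\le C_qn_j^{\mu-\alpha}|I|^H,\qquad\|S_I(x)-S_I(y)\|_q\le C_qn_j^{\nu-\alpha}|I|^H|x-y|.\tag{4.1}$$

If, with $\theta$ as in (3.8),

$$\mu<\alpha(1-H)\qquad\text{and}\qquad\mu<\theta(\alpha-\nu),\tag{4.2}$$

then condition a) of Theorem 3.1 holds w.p.1. □

This is proved in Appendix C.

The exponents $\mu$ and $\nu$ describe the growth of the noise and of its slope. The value $H=1/2$ is typical of short memory, and $H>1/2$ of long memory. When $\mu=0$, (4.2) reduces to $\nu<\alpha$ for every $H<1$. The slope may then grow almost as fast as $1/\gamma_n$.

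### 4.2. Sharpness of the Exponents.

**Example 4.1.** Let $\gamma_n=n^{-\alpha}$ and $f(x)=-x$ on $R^2$. Whenever (4.2) fails, there is a nonrandom noise that satisfies the other assumptions of Theorem 4.1 and gives bounded estimates that do not tend to zero.

If $\mu\ge\alpha(1-H)$, let $\xi_n$ be a constant vector $e\ne0$. Then $|S_I|\le Cn_j^{-\alpha}|I|\le Cn_j^{-\alpha H}|I|^H$, so (4.1) holds, and $x_n\to e$.

Now let $\theta(\alpha-\nu)\le\mu<\alpha(1-H)$. Put $p_j=1$ if $H\le1/2$, and $p_j=\lceil n_j^{\mu/(1-H)}\rceil$ otherwise. Put $w_j=n_j^{\mu-\alpha}p_j^H$. In both cases

$$p_j=o(N_j),\qquad w_j\to0,\qquad p_j^{1-H}\le Cn_j^\mu,\qquad p_j^{1-H}/w_j\le n_j^{\alpha-\mu/\theta}\le n_j^\nu.\tag{4.3}$$

For $n\in W_j$, $j\ge1$, let $s_n=\cos(\pi n/p_j)$ and $y_{n-1}=w_js_n$. With $\chi$ the projection of $R$ onto $[-1,1]$, define

$$Q_n(x)=-x+\Big(\frac{y_n-y_{n-1}}{\gamma_n}+y_{n-1},\ s_n\chi\big(x^{(1)}/w_j\big)\Big),$$

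$$\xi_n(x)=\Big(\frac{w_j}{\gamma_n}\big[\cos(\pi(n+1)/p_j)-s_n\big],\ s_n\chi\big(x^{(1)}/w_j\big)\Big).$$

For $\zeta_n=Q_n-f-\xi_n$, the sum (3.2) is at most $3w_j+w_{j+1}$. The first component of $S_I$ is independent of $x$ and is bounded by $\pi w_j(|I|/p_j)^H$. Summation by parts gives

$$\Big|\sum_{n\in I}\gamma_ns_n\Big|\le n_j^{-\alpha}\min\{|I|,p_j\}\le n_j^{-\alpha}p_j^{1-H}|I|^H.$$

Together with (4.3), these bounds prove (4.1).

Start the recursion at time $n_1$ from $(y_{n_1},0)$. Then $x_n^{(1)}=y_n$ and

$$x_n^{(2)}=(1-\gamma_n)x_{n-1}^{(2)}+\gamma_ns_n^2.$$

The estimates are bounded. The mean of $s_n^2$ over $p_j$ consecutive indices of $W_j$ is at least $1/2$, so $\liminf_j\sum_{W_j}\gamma_ns_n^2>0$. Hence $x_n^{(2)}$ does not tend to zero. □

## 5. SUMMARY AND DISCUSSION.

### 5.1. A Convergence Theorem for the KW Procedure.

**Theorem 5.1.** Consider (1.1) and (1.5) with $\gamma_n=n^{-\alpha}$ and $c_n=n^{-\beta}$, where $0<\alpha\le1$. Let $P$ and the random functions $Y_n^i$ be twice continuously differentiable. Suppose that there is an $H\in[0,1)$ such that

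$$\Big\|\sum_{s<n\le t}\partial Y_n^i(x)\Big\|_q\le C_q(t-s)^H\tag{5.1}$$

for all $i$, all $s<t$, all $q<\infty$ and all partial derivatives $\partial$ of order 0, 1 or 2, uniformly for $x$ in bounded sets. If

$$0<\beta<\alpha\min\{\tfrac12,1-H\},\tag{5.2}$$

then a) holds w.p.1 with $f=-\nabla P$ and $D^0=R^m$.

If in addition $P(x)\to\infty$ as $|x|\to\infty$ and $P$ has only one stationary point $x^*$, then w.p.1 either $x_n\to x^*$ or $|x_n|\to\infty$.

*Proof.* Let $\xi_n$ consist of the terms of (1.5) that contain the errors. The remainder $\zeta_n$ tends to zero uniformly on bounded sets, which gives (3.2).

Let $Z_n$ be $Y_n^i$ or one of its first derivatives. Put $T_k=\sum_{s<n\le k}Z_n$ and $w_n=\gamma_n/c_n$. For $u=u_i$ or $u=0$,

$$\sum_{s<n\le t}w_nZ_n(x+c_nu)=w_tT_t(x+c_tu)+\sum_{s<k<t}\big[w_kT_k(x+c_ku)-w_{k+1}T_k(x+c_{k+1}u)\big].$$

Integrating (5.1) along a segment gives $\|T_k(y)-T_k(y')\|_q\le C(t-s)^H|y-y'|$. Since $w_n$ and $c_n$ decrease, the displayed sum has $L^q$ norm at most $Cw_{s+1}(t-s)^H$. This bounds $S_I$ and its first derivatives. A second integration along a segment yields (4.1) with $\mu=\nu=\beta$.

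For these exponents, (4.2) is the upper bound in (5.2), and Theorem 4.1 gives a). Under the additional assumptions $P$ is a global Lyapunov function, so c) holds for every compact $D$. Unless $|x_n|\to\infty$, b) holds for some such $D$. □

For instance, (5.1) holds for $Y_n^i(x)=e_n^ig(x)$, where $g$ is twice continuously differentiable and each $\{e_n^i\}$ is a centred stationary Gaussian sequence. One may take $H=1/2$ if the covariances are absolutely summable. One may take a given $H\in(1/2,1)$ if they are $O(k^{2H-2})$ at lag $k$.

Ljung (1974, Section 7.2) obtains the triangle $0<\beta<\alpha/2$ for errors that have all moments, have exponentially fading memory and do not depend on $x$. Theorem 5.1 with $H=1/2$ gives the whole triangle for state dependent errors.

The boundary $\beta=\alpha/2$ cannot be included. With $P(x)=x^2/2$, $Y_n^1=0$ and $Y_n^0(x)=(-1)^n(1+x)$, the procedure is Example 1.2, apart from a term $-c_n/2$ that does not affect the limits. This example also shows that a Lipschitz bound on the numerator of (1.5), as used in Example 3.2 of Ljung's report, cannot take the place of a condition on $Q_n$ itself.

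### 5.2. Conclusion.

Separation does not require bounded averages of the Lipschitz constants. When the frozen noise is described by (3.1), the exact requirement is (3.3). The result applies to each realization, whatever the dependence structure of the noise.

Its scope has two limits. First, the boundedness condition b) is assumed, as in Ljung's theorem. Second, the necessity of (3.3) concerns the class of all noises that obey given bounds. A particular algorithm may converge because of further structure, such as a martingale property, so the results in Section 2.3 are complementary to those given here.

## APPENDIX A.

### Proof of Theorems 3.1 and 3.2.

Lemma A.1 estimates the error of freezing along an arbitrary path. Applied to the recursion itself, it gives Theorem 3.2. Theorem 3.1 then follows by comparison with the ODE.

For $I=(s,t]$ write

$$x_I=x_t-x_s,\qquad R(I)=\sum_{i\in I}G_i(x_{i-1})-G_I(x_s).$$

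Note that $R(I)=0$ if $|I|=1$. Two elementary facts are needed.

*Marking.* Given a finite family of intervals, select a member with the smallest right end point and mark that index. Discard all members that contain it, and repeat. The selected members are disjoint, and every member of the family contains a marked index.

*Chebyshev's sum inequality.* Two nonincreasing sequences of length $p$ satisfy $\big(\sum u(k)\big)\big(\sum v(k)\big)\le p\sum u(k)v(k)$.

**Lemma A.1.** Let $x_0,\dots,x_{N-1}\in B$ and $x_N\in R^m$, and let $\mathcal J$ be a family of disjoint intervals in $(0,N]$. Let $u,v$ be nonnegative, nonincreasing sequences of length $N$, with partial sums $U,V$. Suppose that any $k$ disjoint intervals, each contained in a member of $\mathcal J$, satisfy

$$\sum_{r=1}^k|x_{I_r}|\le U(k),\qquad\sum_{r=1}^k[G_{I_r}]_B\le V(k).\tag{A.1}$$

Then $\sum_{I\in\mathcal J}|R(I)|\le32\langle u,v\rangle$.

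*Proof.* If $u(1)=0$ or $v(1)=0$, all the remainders vanish. Assume that both are positive, and extend $u$ and $v$ by zero.

*Scales.* Put $k_0=1$, and let $k_{r+1}$ be the least $k$ for which both

$$U(k)\ge2U(k_r)\qquad\text{and}\qquad V(k)\ge2V(k_r).$$

The construction stops at some $r=\bar r$. For $r\ge1$, Chebyshev's inequality on $(k_{r-1},k_r]$ gives

$$\sum_{k_{r-1}<k\le k_r}u(k)v(k)\ge\frac{U(k_r)V(k_r)}{4k_r}.$$

Since $U(k_0)V(k_0)/k_0=u(1)v(1)$, it follows that

$$\sum_{r=0}^{\bar r}\frac{U(k_r)V(k_r)}{k_r}\le4\langle u,v\rangle.\tag{A.2}$$

*Subdivisions.* Call a subinterval $I$ of a member of $\mathcal J$ *$r$-large* if

$$|x_I|>U(k_r)/k_r\qquad\text{or}\qquad[G_I]_B>V(k_r)/k_r.$$

By (A.1), a disjoint family of $r$-large intervals has at most $2(k_r-1)$ members. Marking gives a set $Z_r$ of at most $2(k_r-1)$ indices that meets every $r$-large interval. In particular $Z_0$ is empty.

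Form $\mathcal J_r$ from $\mathcal J$ by cutting just before and just after each index in $Z_0\cup\dots\cup Z_r$. Then $\mathcal J_0=\mathcal J$, and a piece of $\mathcal J_r$ with more than one index contains no $r$-large interval. Let $\mathcal J_{\bar r+1}$ be the subdivision into single indices.

*One refinement.* Suppose that the piece $(s,t]$ of $\mathcal J_r$ is divided in $\mathcal J_{r+1}$ as $s=p_0<p_1<\dots<p_{d+1}=t$, with $d\ge1$. The frozen sum changes by

$$\delta=\sum_{i=0}^dG_{(p_i,p_{i+1}]}(x_{p_i})-G_{(s,t]}(x_s).$$

This can be written in two ways, the second by summation by parts:

$$\delta=\sum_{i=1}^d\big[G_{(p_i,p_{i+1}]}(x_{p_i})-G_{(p_i,p_{i+1}]}(x_s)\big]=\sum_{i=1}^d\big[G_{(p_i,t]}(x_{p_i})-G_{(p_i,t]}(x_{p_{i-1}})\big].$$

In the first form, $|x_{p_i}-x_s|\le U(k_r)/k_r$. In the second, $[G_{(p_i,t]}]_B\le V(k_r)/k_r$. Let $q_r$ be the total number of new cuts in the passage from $\mathcal J_r$ to $\mathcal J_{r+1}$. Summing over the pieces and using (A.1) gives

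$$\sum|\delta|\le\frac1{k_r}\min\{U(k_r)V(q_r),\ V(k_r)U(q_r)\}.\tag{A.3}$$

If $r<\bar r$, then $q_r\le4k'$ with $k'=k_{r+1}-1$. By the minimality of $k_{r+1}$, either $U(k')<2U(k_r)$ or $V(k')<2V(k_r)$. By concavity, either $U(q_r)\le8U(k_r)$ or $V(q_r)\le8V(k_r)$. If $r=\bar r$, the same alternative holds because no $k$ doubles both $U(k_r)$ and $V(k_r)$.

Thus (A.3) is at most $8U(k_r)V(k_r)/k_r$. Each $R(I)$ is the sum of the changes $\delta$ inside $I$ over all refinements, so (A.2) completes the proof. □

**Proof of Theorem 3.2.** Write $\Theta=\langle a,\ell\rangle$ and fix $0<\eta\le1/64$.

Apply marking to the intervals with $[G_I]_B>\eta$, and let $p$ be the number of marked indices. By (3.1), $p\eta\le L(p)$. Chebyshev's inequality gives $A(p)L(p)\le p\Theta$. Hence $A(p)\le\Theta/\eta$, which is also true when $p=0$.

Cutting out the marked indices divides $(0,N]$ into at most $2p+1$ pieces. Call the unmarked pieces *good*. Every subinterval of a good piece has $[G_I]_B\le\eta$. Over all the pieces,

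$$\sum\|G_I\|_B\le a(1)+2A(p)\le a(1)+2\Theta/\eta.\tag{A.4}$$

Let $R^*$ be the maximum of $\sum|R(I)|$ over families of disjoint subintervals of good pieces. It is finite, since there are finitely many such families. For $I=(s,t]$ the recursion gives

$$x_I=G_I(x_s)+R(I)+\sum_{i\in I}d_i.$$

On the good pieces, (A.1) therefore holds with

$$U(k)=A(k)+R^*+\Gamma,\qquad V(k)=\min\{L(k),\eta k\},\qquad k\ge1.$$

With $U(0)=V(0)=0$, the increments $u$ and $v$ are nonnegative and nonincreasing, and $v(1)\le\eta$. Setting $a(N+1)=0$ and using $V\le L$,

$$\langle a,v\rangle=\sum_k[a(k)-a(k+1)]V(k)\le\Theta.$$

Lemma A.1, applied to a maximizing family, now gives $R^*\le32\Theta+32\eta(R^*+\Gamma)$. Hence

$$R^*\le64\Theta+64\eta\Gamma.$$

The marked pieces have zero remainder. Adding (A.4) and using $64\le1/\eta$,

$$\Big|\sum G_i(x_{i-1})\Big|\le a(1)+3\Theta/\eta+64\eta\Gamma.$$

If $\Theta=0$, let $\eta\to0$. If $\Gamma>192\Theta>0$, take $\eta=(3\Theta/64\Gamma)^{1/2}$, so that the last two terms have the sum $2\sqrt{192\,\Theta\Gamma}$. Otherwise take $\eta=1/64$ and use $\Gamma\le\sqrt{192\,\Theta\Gamma}$. Each case gives (3.4). □

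**Proof of Theorem 3.1.** Put

$$\Delta(s,t)=x_t-x_s-\sum_{s<i\le t}\gamma_if(x_{i-1}).$$

All estimates below are uniform over sequences that obey (1.1) after time $s$.

*Step 1. Let $F\subset D^0$ be compact and let $T>0$. Then $\Delta(s,t)\to0$ as $s\to\infty$, uniformly over those $t$ for which $\tau_t-\tau_s\le T$ and $x_s,\dots,x_{t-1}\in F$.*

Cover $F$ by the interiors of finitely many balls from a). Choose $\rho>0$ so that the closed ball of radius $\rho$ about any point of $F$ lies in one of them. Let $M\ge1$ bound $|f|$ on their union, and put $h=\min\{1/2,\rho/2M\}$.

Let $x_s\in F$, let $B$ be a covering ball that contains the $\rho$-ball about $x_s$, and let $\tau_t-\tau_s\le h$. Suppose first that $x_s,\dots,x_{t-1}\in B$. The interval $(s,t]$ meets at most two windows. On each part apply Theorem 3.2 with

$$G_i=\gamma_i\xi_i,\qquad d_i=\gamma_i(f+\zeta_i)(x_{i-1}).$$

For large $s$ one may take $\Gamma=M+1$. By (3.2) and (3.3), $|\Delta(s,t)|\le\delta_s$ for a sequence $\delta_s\downarrow0$ that does not depend on the estimates.

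Once $\delta_s\le\rho/2$, this gives $|x_t-x_s|\le\rho$, so $x_t\in B$. Induction on $t$ therefore removes the supposition that the estimates stay in $B$.

For large $s$ all later gains are at most $h/2$. A stretch of ODE time at most $T$ can then be divided into at most $2T/h+1$ stretches of length at most $h$. Since $\Delta$ is additive, Step 1 follows.

*Step 2. Comparison with the ODE.*

Let $\varphi(\tau,x)$ be the flow. Let $D'$ be the union of $D$ and a closed ball about $x^*$ within the domain of attraction. Asymptotic stability implies that $\varphi(\tau,x)\to x^*$ uniformly on the compact set $D'$. The trajectories from $D'$ therefore form a relatively compact subset of $D^0$. Let $F\subset D^0$ be its closed $\rho_0$-neighbourhood, for some $\rho_0>0$.

Fix $T>0$ and $0<\rho\le\rho_0$. The claim is that, for all large $s$,

$$x_s\in D',\quad0\le\tau_t-\tau_s\le T\quad\Longrightarrow\quad|x_t-\varphi(\tau_t-\tau_s,x_s)|\le\rho.\tag{A.5}$$

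Otherwise there are counterexamples with $s\to\infty$. In each, let $t$ be the first index at which the inequality fails. Then $x_s,\dots,x_{t-1}\in F$. Consider the polygon that takes the value $x_i-\Delta(s,i)$ at time $\tau_i-\tau_s$, for $s\le i\le t$. Its slopes are $f(x_{i-1})$, and by Step 1 its vertices differ from the $x_i$ by $o(1)$.

By the Arzelà-Ascoli theorem, the polygons and their time spans converge along a subsequence. Since $f$ is uniformly continuous on $F$, the limit solves the ODE. By uniqueness and continuity of the flow, $x_t$ and $\varphi(\tau_t-\tau_s,x_s)$ have the same limit. This contradiction proves (A.5).

*Step 3. Convergence.*

Given $\varepsilon>0$, choose a positive $\rho\le\min\{\varepsilon,\rho_0\}$ such that the $\rho$-ball about $x^*$ lies in $D'$ and solutions from this ball stay within $\varepsilon$ of $x^*$. Choose $T\ge1$ such that $|\varphi(\tau,x)-x^*|\le\rho/2$ for $x\in D'$ and $\tau\ge T$. Let (A.5), with $T+1$ and $\rho/2$, hold for $s\ge n(\varepsilon)$.

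Suppose that $x_s\in D'$ and $s\ge n(\varepsilon)$. At the first $t$ with $\tau_t-\tau_s\ge T$, we have $|x_t-x^*|\le\rho$, so $x_t\in D'$. The argument can be repeated from $t$. Hence the sequence visits $D'$ infinitely often, and $|x_n-x^*|\le2\varepsilon$ for all $n\ge t$.

Take $n^*=n(1)$. A sequence that is in $D$ at some time $s\ge n^*$ visits $D'$ infinitely often. It therefore does so after $n(\varepsilon)$ for every $\varepsilon$, and converges to $x^*$. Condition b) supplies such a time $s$. □

## APPENDIX B.

### Proof of Theorem 3.3.

Let $D$ have radius $2\rho$, and let $e$ be a unit vector. Take $n^*$ from Theorem 3.1 for the noise free recursion $Q_n=f$. Increase it so that $\gamma_n\max_D|f|\le\rho/4$ for $n>n^*$. Put $\xi_n=0$ in all windows with $n_j<n^*$. The estimate stays at $x^*$ during these windows.

*Construction.* In each later window form the pairs $(n_j+2k-1,\,n_j+2k)$, $1\le k\le N_j/2$. A leftover index gets $\xi_n=0$. Let $p$ be the estimate just before the $k$th pair. If $|p-x^*|>\rho$, put $g_k=0$. Otherwise call the pair *active* and put

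$$g_k(x)=\big(b_k-\kappa_k|x-p|\big)^+e,\qquad b_k=\tfrac12\min\{a_j(k),\rho\},\qquad\kappa_k=\tfrac12\ell_j(k).$$

Let $\gamma_n\xi_n$ equal $g_k$ at the first index of the pair and $-g_k$ at the second. This defines the maps and the estimates recursively.

*The bounds.* The sum of $\gamma_i\xi_i$ over $n_j<i\le n$ equals $g_k$ if $n$ is the first index of the $k$th pair, and is zero otherwise. The sum over an interval is the difference of two such partial sums. Disjoint intervals have distinct left end points and distinct right end points.

Now $\|g_k\|\le a_j(k)/2$ and $[g_k]\le\ell_j(k)/2$, and these sequences are nonincreasing. Each of the two sets of end points therefore contributes at most half of the right hand sides of (3.1). So the bounds are obeyed.

*Condition b).* In an active pair with gains $\gamma,\gamma'$, the two new estimates are

$$x'=p+\gamma f(p)+b_ke,\qquad x''=p+\gamma f(p)+\gamma'f(x')+\min\{b_k,\kappa_k|x'-p|\}e.\tag{B.1}$$

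Both lie in $D$. The very first pair is active. If there were a last active pair, the recursion would continue without noise from a point of $D$ after time $n^*$. It would then tend to $x^*$, and later pairs would be active. Hence infinitely many pairs are active, and b) holds.

*Failure of convergence.* Suppose that $x_n\to x^*$. Then $f(x_n)\to0$, and all sufficiently late pairs are active. The first formula in (B.1), with $k=1$, shows that $a_j(1)\to0$. Thus $b_k=a_j(k)/2$ for large $j$.

Since $|x'-p|\ge b_k-\gamma|f(p)|$ and $\kappa_k\le1$, the second formula gives

$$e^T(x''-p)\ge\kappa_kb_k-2\gamma|f(p)|-\gamma'|f(x')|.$$

Sum this over the pairs in $W_j$. The left side telescopes and tends to zero. The terms containing $f$ also tend to zero, because the gains have a sum of at most 2. Therefore

$$\sum_{k\le N_j/2}a_j(k)\ell_j(k)\to0.$$

The terms are nonincreasing, so for $N_j\ge2$ this sum is at least $\langle a_j,\ell_j\rangle/3$. Hence (3.3) holds, contrary to assumption. □

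## APPENDIX C.

### Proof of Theorem 4.1.

Since $\gamma_n\ge c/n$ and the gains in a window have a sum of at most 2, we have $n_{j+1}\le Cn_j$ for $j\ge1$. It follows that $N_j\le Cn_j^\alpha$. Also $n_j\ge j$.

Fix a ball $B$ from the assumptions, and let $B'$ be the concentric ball of half the radius. For $n\in W_j$ replace $\xi_n$ by

$$\tilde\xi_n=\Pi_{h_j}\xi_n,\qquad h_j=n_j^{-2\nu-4}.$$

*The interpolation error.* Kolmogorov's continuity theorem is used in the following form. If a continuous random field on $B$ satisfies $\|X(x)-X(y)\|_q\le K|x-y|$ for some $q>2m$, then its Hölder constant of order $1/2$ has expectation at most $C(B,q)K$.

Apply this to $\gamma_n\xi_n$, using (4.1) with $|I|=1$. By (3.5), for large $j$,

$$E\sum_{n\in W_j}\gamma_n\|\xi_n-\tilde\xi_n\|_{B'}\le CN_jn_j^{\nu-\alpha}h_j^{1/2}\le Cn_j^{-2}.$$

This is summable in $j$. Thus $\xi_n-\tilde\xi_n$ satisfies (3.2) w.p.1 and can be included in $\zeta_n$.

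*The lattice values.* Fix $\kappa>0$. Consider the inequalities

$$|S_I(p)|\le n_j^{\mu-\alpha+\kappa}|I|^H,\qquad|S_I(p)-S_I(p')|\le n_j^{\nu-\alpha+\kappa}|I|^Hh_j$$

for intervals $I\subset W_j$ and neighbouring lattice points $p,p'\in B$. There are at most $CN_j^2h_j^{-m}$ of them, which is bounded by a constant times a fixed power of $n_j$. By Markov's inequality and (4.1), each fails with probability at most $C_q^qn_j^{-\kappa q}$. For large $q$, the total probability of failure is summable in $j$. By the Borel-Cantelli lemma, w.p.1 all these inequalities hold for all large $j$.

*The criterion.* Since $\Pi_{h_j}$ is linear, (3.5) shows that $\tilde\xi_n$ satisfies the assumptions of Corollary 2 on $B'$, for large $j$, with

$$\sigma_j=n_j^{\mu-\alpha+\kappa},\qquad\lambda_j=\sqrt m\,n_j^{\nu-\alpha+\kappa}.$$

Consequently

$$a_j(1)+\langle a_j,\ell_j\rangle\le Cn_j^{\mu-\alpha(1-H)+\kappa}+Cn_j^{\mu-\theta(\alpha-\nu)+2\kappa}(1+\log n_j).$$

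By (4.2), the right side tends to zero if $\kappa$ is small enough.

Finally, the interiors of countably many of the balls $B'$ cover $D^0$, and (3.1) and (3.2) are inherited by smaller balls. Hence a) holds outside a single null set. □
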